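\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{conjecture}{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\be}{{\bf e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Equilibria and segregation for reflected diffusions with linear competition on the lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
We study Brownian motions indexed by $\Z^d$, each of which is reflected at zero and is pushed
towards zero at a rate proportional to the sum of its neighbours. This is the purely competitive
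case of the interacting reflected Ornstein--Uhlenbeck processes of Puhalskii and Shcherbakov.
Among laws that are invariant under parity preserving translations and have a finite moment
of some order greater than two, a stationary law exists if and only if $d\ge3$.
For $d\ge 3$ the ergodic stationary laws in this class form a one-parameter family of
checkerboard phases, and every ergodic initial law in the class converges to the phase selected by a
conservation law. For $d\le2$ and initial laws in the class, the system segregates locally into
checkerboards of diverging amplitude. If $d=2$, then the logarithm of a component at time $t$ is of order at least
$\sqrt{\log t}$ in absolute value. If $d=1$, then this logarithm divided by $\log t$ has the limit density
$2\cos^2(\pi y)$, $|y|\le1/2$. The proofs use optimal transport and reflection positivity.
}
\end{abstract}

\section{Introduction}
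\label{intro}

Puhalskii and Shcherbakov~\cite{PS} showed that Markov chains with weak log-linear interaction on a
finite graph converge, after scaling, to interacting Ornstein--Uhlenbeck processes with reflection.
They asked about the long term behaviour of the limit process. They also noted that the model makes sense on a lattice, and
that the question of main interest in statistical physics is whether phase transitions occur as the graph grows.

We study the long term behaviour on $\Z^d$ in the purely competitive case, in which a
component is held back only by its neighbours. The initial law is assumed to be invariant under
translations that preserve parity, and to have a finite moment of some order greater than two.
The answer depends on the dimension. For $d\ge3$ competition alone stabilises the system, and does so
in a continuum of ways. We find all stationary laws in this class and determine the limit for each ergodic initial law.
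For $d\le2$ the class contains no stationary law: in any fixed window, at a large time,
one sublattice is with high probability very large and the other very small. We obtain a lower bound on the rate of this
segregation for $d=2$, and an explicit limit law for $d=1$.

\section{The model}
\label{model}

We write $u\sim v$ for nearest neighbours in $\Z^d$. A vertex is even or odd according to the parity of the sum of its
coordinates. Put $\eps_v=1$ for even $v$ and $\eps_v=-1$ for odd $v$, and let $\be=(1,0,\ldots,0)$.
Let $B_v$, $v\in\Z^d$, be independent standard Brownian motions, independent of the initial state.
The equations of~\cite{PS} are
\begin{equation}
\label{sde}
dX_v(t)=\Big(\alpha X_v(t)+\beta\sum_{u:u\sim v}X_u(t)\Big)dt+\sqrt2\,dB_v(t)+d\phi_v(t),
\end{equation}
where $X_v\ge0$ and the continuous nondecreasing process $\phi_v$ grows only when $X_v=0$.
Our subject is the case $\alpha=0$, $\beta<0$. Passing to $|\beta|^{1/2}X(t/|\beta|)$, we
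assume from now on that
\[
\alpha=0,\qquad \beta=-1 .
\]

The underlying Markov chains on finite graphs were studied in~\cite{SV} and classified in~\cite{JVS}.
For the diffusion with $\alpha=0$ and $\beta<0$, the conjecture in~\cite{PS} covers only graphs with two vertices.
The lattice results closest to ours concern cooperative interaction. For $\beta>0$ and $\alpha=-2d\beta$,
equation~\eqref{sde} describes a Gaussian interface above a wall, see~\cite{FO}. For ferromagnetic Gaussian spins
confined to a bounded interval, uniqueness of the Gibbs measure is proved in~\cite{FG}.
We know of no earlier results on the competitive diffusion on an infinite graph.

A dichotomy between dimensions $d\le 2$ and $d\ge3$ is familiar from the voter model and linear systems~\cite{Lig}, and from
diffusions coupled by linear migration~\cite{CG}. The analysis there uses duality or equations for the first two moments.
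In~\eqref{sde} the reflection prevents such equations from closing.

Our approach uses two changes of variables. Write every edge as $e=uv$ with $u$ even, let $\nabla_ef=f_u-f_v$, and for a
configuration $x$ put
\begin{equation}
\label{vars}
h_v=\eps_v\log x_v,\qquad c_e=x_ux_v,\qquad \eta_e=\log c_e=\nabla_eh,\qquad T_v=\sum_{e\ni v}c_e .
\end{equation}
In terms of the heights $h_v$, the formal invariant measure $\exp(-\sum_ec_e)\,dx$ is $e^{-W}dh$, where
\begin{equation}
\label{W}
W=\sum_ec_e-\sum_v\log x_v=\sum_e\Big(e^{\eta_e}-\frac{\eta_e}{2d}\Big).
\end{equation}
This is a convex function of the gradient of $h$. In particular, there is a continuous symmetry
$h\mapsto h+\mathrm{const}$, although the dynamics does not share it.
The dynamics is simplest in terms of $Y_v=X_v^2$. By It\^o's formula,
\begin{equation}
\label{Y}
dY_v=2(1-T_v)\,dt+2\sqrt2\,X_v\,dB_v .
\end{equation}
The drift of $Y$ is a multiple of the gradient of $W$ with respect to $\log Y$.
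Thus the process is a mirror Langevin diffusion, in the terminology of sampling theory.

The free energy inequality in Lemma~\ref{le:evi} adapts to our process the transport argument of Ahn and Chewi~\cite{AC}
for such diffusions, see also~\cite{CE}. Transport methods for infinite systems of compact spins are developed in~\cite{HL}, and
nonlinear coordinates on the orthant are used to gain convexity in~\cite{Kl}.
The ergodic theory of gradient fields in~\cite{FS} concerns a different dynamics and uniformly convex potentials, while the
potential in~\eqref{W} is asymptotically linear on one side. To handle this we combine the chessboard estimate with the
Brascamp--Lieb inequality. This follows the idea of Magazinov and Peled~\cite{MP}, who obtained variance bounds for
even convex potentials. Here we need exponential moments of $h_v$ of a prescribed order.

The main results are stated in Section~\ref{main}. Sections~\ref{dyn} and~\ref{static} contain the dynamic and static estimates.
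The theorems are proved in Sections~\ref{proof1} and~\ref{proof2}, and Section~\ref{problem} states an open problem.

\section{Skorohod reflection and the main results}
\label{main}

The Skorohod map $\Gamma(\psi)(t)=\psi(t)-0\wedge\inf_{s\le t}\psi(s)$ is Lipschitz with constant $2$ in the uniform norm
on $[0,t]$. If $\psi_1(0)\ge\psi_2(0)\ge0$ and $\psi_1-\psi_2$ is nondecreasing, then
$\Gamma(\psi_1)\ge\Gamma(\psi_2)$, see~\cite[Lemma 3.1]{PS}. Equation~\eqref{sde} says that
$X_v=\Gamma\big(X_v(0)+\sqrt2B_v-\int_0^\cdot\sum_{u\sim v}X_u\,ds\big)$. Hence every solution satisfies
\begin{equation}
\label{upper}
0\le X_v\le\bar X_v:=\Gamma\big(X_v(0)+\sqrt2B_v\big).
\end{equation}
Let $X$ and $X'$ be nonnegative processes whose components have expected suprema over $[0,t]$ at most $A$.
Suppose that at all vertices $u$ within distance $r$ of $v$ they solve~\eqref{sde} with the same Brownian motions, and that
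$\E|X_u(0)-X'_u(0)|\le\delta$ there. Iterating the Lipschitz bound $r$ times gives
\begin{equation}
\label{local}
\E\sup_{s\le t}|X_v(s)-X'_v(s)|\le2\delta e^{4dt}+2A\,\frac{(4dt)^r}{r!}.
\end{equation}
For a box $\Lambda$, let $X^\Lambda$ solve~\eqref{sde} in $\Lambda$ and stay at its initial value outside $\Lambda$.
If $\sup_v\E X_v(0)<\infty$, then by~\eqref{upper} and~\eqref{local} the processes $X^\Lambda$ converge, as
$\Lambda\uparrow\Z^d$, to the unique solution $X$ of~\eqref{sde}. This solution is a Markov process, and it is a
function of $(X(0),B)$ that commutes with translations. Let $\nu_t$ be the law of $X(t)$.

Call a law \emph{homogeneous} if it is invariant under translations by even vectors. Ergodicity will always refer to these
translations. Call a law on $\R_+^{\Z^d}$ \emph{admissible} if it is homogeneous and its components have a finite moment of
some order $p>2$. For admissible laws put
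\[
D(\nu,\nu')=\inf\E\big(|x_0^2-x_0'^2|+|x_\be^2-x_\be'^2|\big),
\]
where the infimum is over homogeneous couplings $(x,x')$ of $\nu$ and $\nu'$. Convergence in $D$ implies convergence of the
finite-dimensional distributions and of the second moments.

\begin{theorem}
\label{the:1}
Let $d\ge3$. There is a translation invariant and ergodic law $\mu$ on $(0,\infty)^{\Z^d}$ such that, for $p>0$,
$\E_\mu x_0^p<\infty$ if and only if $p<2d-1$, and such that the following holds. For $\lambda>0$ let $\mu_\lambda$ be the
law of $(\lambda^{\eps_v}x_v,\,v\in\Z^d)$ under $\mu$, and let $\chi=\E_\mu x_0^2$.

1) Each $\mu_\lambda$ is stationary.

2) If $\nu_0$ is admissible and ergodic, then $D(\nu_t,\mu_\lambda)\to0$, as $t\to\infty$, where $\lambda$ is determined by
\begin{equation}
\label{select}
\chi\,(\lambda^2-\lambda^{-2})=\E X_0(0)^2-\E X_\be(0)^2 .
\end{equation}

3) Every admissible stationary law is a mixture of the laws $\mu_\lambda$.
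\end{theorem}

\begin{theorem}
\label{the:2}
Let $d\le2$, let $\nu_0$ be admissible, and let $v\in\Z^d$.

1) If $u\sim v$, then $\sup_{t\ge1}\E|\log(X_u(t)X_v(t))|<\infty$.

2) If $d=2$, then there is a constant $C$, depending on $\nu_0$, such that
\[
\P\big(|\log X_v(t)|<A\big)\le\frac{CA}{\sqrt{\log t}}\qquad\text{for all }A\ge1,\ t\ge2 .
\]

3) If $d=1$, then $\log X_v(t)/\log t$ converges in distribution, as $t\to\infty$, to the law with density
$2\cos^2(\pi y)$ on $[-1/2,1/2]$.

In particular, there is no admissible stationary law.
\end{theorem}

Parts 2) and 3) say that a component is eventually very large or very small with high probability.
By part 1), its neighbours are then of the reciprocal order. This is the segregation described in the introduction.

\section{Contraction and decay of the free energy}
\label{dyn}

From now on $\nu_0$ is admissible. Positive constants $C$ and $c$ may depend on $d$ and $\nu_0$, but not on time or on the
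length scales introduced below.

\begin{lemma}
\label{le:contr}
Let $X$ and $X'$ solve~\eqref{sde} with the same Brownian motions, starting from a homogeneous coupling of two admissible laws.
Then $\E(Y_0-Y_\be)$ is constant in time, and $\E(|Y_0-Y_0'|+|Y_\be-Y'_\be|)$ is nonincreasing.
\end{lemma}

\begin{proof}
The edges at $\be$ are even translates of the edges at $0$. Hence $\E T_0=\E T_\be$, and the first claim follows
from~\eqref{Y}. The quadratic variation of $Y_v-Y'_v$ grows at rate $8(X_v-X'_v)^2\le8|Y_v-Y'_v|$. The
Yamada--Watanabe approximation of the absolute value (see~\cite[Section IV.3]{IW}) therefore gives
\[
\frac{d}{dt}\E|Y_v-Y'_v|=-2\,\E\,\sigma_v(T_v-T'_v)\quad\text{for almost all }t,
\]
where the expectation on the left is absolutely continuous, $\sigma_v=\operatorname{sgn}(X_v-X'_v)$ and
$\operatorname{sgn}0=0$. By homogeneity, the sum of the right-hand sides for $v=0$ and $v=\be$ is
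\[
-2\sum_{u\sim0}\E\,(\sigma_0+\sigma_u)(X_0X_u-X'_0X'_u).
\]
If $\sigma_0+\sigma_u>0$, then $X_0\ge X'_0$ and $X_u\ge X'_u$. The case $\sigma_0+\sigma_u<0$ is symmetric.
Thus each product under the expectation is nonnegative.
\end{proof}

\begin{remark}
{\rm For $\alpha<0$ and any $\beta\le0$ the same proof gives $D(\nu_t,\nu'_t)\le e^{2\alpha t}D(\nu_0,\nu'_0)$.
There is then at most one admissible stationary law, however strong the competition is.}
\end{remark}

We shall approximate the lattice by the torus $V=(\Z/L\Z)^d$, where $L$ is even and large, and write $n=L^d$.
To obtain an initial state on $V$, restrict $X(0)$ to $\{0,\ldots,L-1\}^d$, replace each $X_v(0)$ by
$X_v(0)\wedge L$ plus an independent variable uniform on $[0,1/L]$, and apply a uniformly chosen even translation of $V$.
Let $\nu^L_t$ be the law at time $t$ of the solution of~\eqref{sde} on $V$ with this initial state.
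It is homogeneous, and by~\eqref{local} its finite-dimensional distributions converge to those of $\nu_t$, as $L\to\infty$.

\begin{lemma}
\label{le:apriori}
On the lattice, and uniformly on the tori, for $t>0$ and $y>0$,
\[
\E X_v(t)^2\le C(1+t),\qquad \P(X_v(t)\le y)\le Cy\,(t^{1/2}+t^{-1/2}).
\]
Consequently, $\E|h_v(t)|\le C\log(2+t+1/t)$.
\end{lemma}

\begin{proof}
The first bound follows from~\eqref{upper}. The variable $\Theta=\sum_{u\sim v}\sup_{s\le t}\bar X_u(s)$ is independent of
$B_v$, and $\E\Theta\le C(1+\sqrt t)$. By majorisation, $X_v(t)$ is at least the reflection of $\sqrt2B_v(s)-\Theta s$ at time $t$.
Given $\Theta$, the latter has the law of $\sup_{s\le t}(\sqrt2B_v(s)-\Theta s)$. With $\mathcal N$ the standard normal
distribution function, the conditional probability that it does not exceed $y$ is
\[
\mathcal N\Big(\frac{\Theta t+y}{\sqrt{2t}}\Big)-e^{-\Theta y}\mathcal N\Big(\frac{\Theta t-y}{\sqrt{2t}}\Big)
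\le y\,(t^{-1/2}+\Theta).\qedhere
\]
\end{proof}

On $V$ the process is a normally reflected diffusion with gradient drift. It is therefore symmetric with respect to the
infinite measure $m=\exp(-\sum_ec_e)\,dx=e^{-W}dh$. Define the free energy of a law $\nu$ by
\[
H(\nu)=\int\log\frac{d\nu}{dm}\,d\nu=\E_\nu W-\Ent(h),
\]
where $\Ent$ denotes differential entropy. Put
\[
\mathcal B(\nu,\rho)=\inf\E\sum_e\big(\sqrt{c_e}-\sqrt{c^*_e}\big)^2,
\]
the infimum being over couplings $(x,x^*)$ of $\nu$ and $\rho$. Here and below a star marks the quantities~\eqref{vars}
computed from $x^*$. Call $\rho$ a \emph{test law} if it has a density, and $\log(d\rho/dm)$, $x_v^2$ and $h_v$ are
$\rho$-integrable.

\begin{lemma}
\label{le:evi}
The function $s\mapsto H(\nu^L_s)$ is finite and nonincreasing. For every test law $\rho$ and every $t>0$,
\begin{equation}
\label{evi}
\int_0^t\big(H(\nu^L_s)+\mathcal B(\nu^L_s,\rho)\big)\,ds\le tH(\rho)+C\sum_v\E_\rho(1+x_v^2+|h_v|).
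\end{equation}
In particular,
\begin{equation}
\label{evi2}
H(\nu^L_t)\le H(\rho)+\frac Ct\sum_v\E_\rho(1+x_v^2+|h_v|).
\end{equation}
\end{lemma}

\begin{proof}
The density $f_0=d\nu^L_0/dm$ is bounded and has compact support. By symmetry, $d\nu^L_s/dm=P_sf_0$, where $P_s$ is the
transition semigroup. Hence the laws $\nu^L_s$, $s\le t$, have uniformly bounded Lebesgue densities and depend on $s$
continuously in total variation. By~\eqref{upper} they have uniformly Gaussian tails.
It follows that $H(\nu^L_s)$ is finite, and by Jensen's inequality it is nonincreasing. It is lower semicontinuous in $s$,
because it differs by a continuous function from the relative entropy with respect to the probability measure proportional
to $e^{-|x|^2}m$. The function $\mathcal B$ is lower semicontinuous under weak convergence.
We may assume that $h$ is bounded under $\rho$, since the general case follows by conditioning on $\max_v|h_v|\le k$ and
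letting $k\to\infty$.

Let $J(a,a^*)=a^*-a-a\log(a^*/a)$. The inequality $\log y\le2(\sqrt y-1)$ gives
$J(a,a^*)\ge(\sqrt a-\sqrt{a^*})^2$. Let $x^*$ have law $\rho$, and put $z_v=2\log x^*_v$ and
$\psi(y)=\sum_v(y_v\log y_v-y_v)$. Optimising over couplings, define
\[
\mathcal J(s)=\min\E\sum_vJ\big(Y_v(s),e^{z_v}\big)=\E\psi(Y(s))+\E\sum_ve^{z_v}-\max\E\sum_vY_v(s)z_v .
\]
This function is nonnegative and continuous. The independent coupling shows that $\mathcal J(0)$ is bounded by the last term
in~\eqref{evi}, as $\E Y_v(0)|\log Y_v(0)|$ is bounded uniformly in $L$.

Fix $s>0$. By Brenier's theorem~\cite{Br}, the maximum is attained at $z=\nabla\Phi(Y(s))$ for a convex function $\Phi$ on $\R^V$.
We can take $\Phi$ Lipschitz, because $z$ is bounded. Young's inequality $\sum_vy_vz_v\le\Phi(y)+\Phi^*(z)$, with $\Phi^*$
the Legendre transform, is an equality for this coupling. Therefore, for $r<s$,
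\begin{equation}
\label{env}
\mathcal J(s)-\mathcal J(r)\le\E(\psi-\Phi)(Y(s))-\E(\psi-\Phi)(Y(r))\le\int_r^s\E\Upsilon(Y(s'))\,ds',
\end{equation}
where
\[
\Upsilon(y)=2\sum_v(1-T_v)\big(\log y_v-\partial_v\Phi(y)\big)+4\Big(n-\sum_vy_v\partial_v^2\Phi(y)\Big)
\]
and the second derivatives are those of Aleksandrov. For the last inequality in~\eqref{env}, apply It\^o's formula
and~\eqref{Y} to $\psi(y+\delta\mathbf 1)$ and to mollifications of $\Phi$. The first and second derivatives converge almost everywhere.
The second derivatives $\partial_v^2$ of the mollifications are nonnegative, so Fatou's lemma applies to them. Dominated
convergence applies to the other terms.

We have $\Upsilon(y)\le C_\rho(1+|y|)(1+\sum_v|\log y_v|)$, and this bound is uniformly integrable over times $s'\le t$.
Continuity in total variation now yields
\[
\limsup_{r\uparrow s}\frac{\mathcal J(s)-\mathcal J(r)}{s-r}\le\E\Upsilon(Y(s)).
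\]
Under the optimal coupling of $x=X(s)$ and $x^*$, the first term of $\Upsilon$ equals
\[
4\sum_v(T_v-1)\log\frac{x^*_v}{x_v}=4\Big(W^*-W-\sum_eJ(c_e,c^*_e)\Big).
\]
The second term is $4(n-\operatorname{tr}M)$, where $M=\nabla^2\Phi(y)\operatorname{diag}(y)$ is the Jacobian matrix of the map
$\log y\mapsto z$. The eigenvalues of $M$ are nonnegative, so $n-\operatorname{tr}M\le-\log\det M$.
The change of variables formula for the densities holds almost everywhere with the Aleksandrov Hessian
\cite[Theorem 4.4]{McC}. It gives $\E\log\det M=\Ent(h^*)-\Ent(h)$. Altogether,
\[
\limsup_{r\uparrow s}\frac{\mathcal J(s)-\mathcal J(r)}{s-r}\le4\big(H(\rho)-H(\nu^L_s)-\mathcal B(\nu^L_s,\rho)\big)
\qquad\text{for every }s>0 .
\]
The right-hand side is upper semicontinuous in $s$, and is thus a decreasing limit of continuous functions on $[0,t]$.
Hence the inequality can be integrated. Since $\mathcal J(t)\ge0$, we obtain~\eqref{evi}.
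\end{proof}

\begin{lemma}
\label{le:edges}
For $t\ge1$ we have $\E(c_e+|\eta_e|)\le C$ under $\nu_t$, and also under $\nu^L_t$ for all $L\ge L_0(t)$.
\end{lemma}

\begin{proof}
Taking $\rho$ uniform on $[1,2]^V$ in~\eqref{evi2} gives $H(\nu^L_t)\le Cn$. Let $\bar h=n^{-1}\sum_vh_v$.
By~\eqref{W}, $W\ge(4d)^{-1}\sum_e(c_e+|\eta_e|)$. Keeping only the edges of a spanning tree, we get
$\int e^{-W/2-|\bar h|}dh\le e^{Cn}$. Since relative entropy is nonnegative,
$\Ent(h)\le\frac12\E W+\E|\bar h|+Cn$. Thus $\E W\le Cn+2\E|\bar h|$.
The claim follows from Lemma~\ref{le:apriori}, homogeneity and Fatou's lemma.
\end{proof}

\section{The invariant measure on a torus}
\label{static}

For positive exponents $\theta=(\theta_e)$ put
\[
Z(\theta)=\int\prod_ec_e^{\theta_e}e^{-c_e}\prod_{v\ne0}dh_v\quad\text{with }h_0=0,\qquad \zeta(\theta)=\frac1n\log Z(\theta).
\]
Let $\Q_\theta$ be the corresponding probability law of $h^\circ=h-\bar h$, with expectation $\E_\theta$.
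If all $\theta_e$ lie in a fixed compact subset of $(0,\infty)$, then $|\zeta(\theta)|$ is bounded uniformly in $L$.
For the upper bound keep the edges of a spanning tree and bound the other factors by their maxima. For the lower bound
restrict to $\max_v|h_v|\le1$.

Write $Z$ and $\Q$ for the case $\theta=\theta^0\equiv1/(2d)$. Then $m=Z\,\Q(dh^\circ)\,d\bar h$. Define
\[
\mu^L=\frac{\sqrt n}{2Z}\,e^{-\sqrt n\,|\bar h|}\,m,\qquad F(\nu)=\frac{H(\nu)+\log Z}{n}.
\]
Under the probability measure $\mu^L$, the field $h^\circ$ has law $\Q$ and is independent of $\bar h$.
Nonnegativity of the relative entropy with respect to $\mu^L$, and a direct computation, give
\begin{equation}
\label{Flower}
F(\nu)\ge-n^{-1/2}\,\E_\nu|\bar h|,\qquad F(\mu^L)\to0\quad\text{as }L\to\infty .
\end{equation}
As a law of $x$, the measure $\mu^L$ is invariant under all translations and lattice symmetries. Hence
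$\gamma=\E_\Q\eta_e$ does not depend on $e$.

In the rest of this section $d\ge2$. Call $\theta$ \emph{periodic} if it is invariant under the reflections in all hyperplanes
$\{v_i=j\}$, $j\in\Z$. These reflections preserve parity. Let $\theta$ be periodic, and fix the height at a vertex of such a hyperplane.
Given the heights on this hyperplane and on the opposite one, the two halves of the torus are independent, and their laws are mirror
images. So $\Q_\theta$ is reflection positive.

The chessboard estimate (\cite{FILS}, see also~\cite{Bi}) then states that
\[
\E_\theta\prod_qf_q\le\prod_q\Big(\E_\theta\prod_{q'}f_q^{q'}\Big)^{1/n}.
\]
Here $q$ and $q'$ run over the $n$ unit cubes, $f_q\ge0$ is a function of the gradients in $q$, and $f_q^{q'}$ is its copy
carried to $q'$ by reflections. Every edge lies in $2^{d-1}$ cubes. Given $s=(s_e)$ with $\theta_e+s_e>0$, take
$f_q=\exp(2^{1-d}\sum_{e\subset q}s_e\eta_e)$. We obtain
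\begin{equation}
\label{chess}
\log\E_\theta\prod_ec_e^{s_e}\le\sum_q\big(\zeta(\theta+s^q)-\zeta(\theta)\big),
\end{equation}
where $s^q$ is the periodic extension of the restriction of $s$ to $q$.

The Hessian of $W$ is the Dirichlet form with conductances $c_e$. The resistances $1/c_e$ are not integrable, since a single
small component makes $2d$ conductances small at once. The next lemma shows that a weighted average over neighbours is
not affected by this. Put
\[
Kf(v)=\sum_{w\sim v}\frac{c_{vw}}{T_v}f_w .
\]
Let $N(e)$ be the set of edges within distance $r_0$ of $e$, and let $\kappa_e$ be the $(2d+1)$-th smallest of the numbers
$c_{e'}$, $e'\in N(e)$.

\begin{lemma}
\label{le:K}
There is $r_0=r_0(d)$ such that, on $\Z^d$ and on all large tori, for all positive conductances, all $f$ and all edges $e=uv$,
\[
|Kf(u)-Kf(v)|^2\le\frac C{\kappa_e}\sum_{e'\in N(e)}c_{e'}(\nabla_{e'}f)^2 .
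\]
\end{lemma}

\begin{proof}
A finite subset of $\Z^d$ containing two adjacent vertices meets at least $2d-1$ lines parallel to the axes. It therefore has at
least $4d-2\ge2d+1$ boundary edges. Also, a set with finite edge boundary is finite or has finite complement.
By Menger's theorem, any two edges without a common vertex are joined by $2d+1$ edge-disjoint paths.
Choose $r_0$ so that $N(e)$ contains all edges within distance $2$ of $e$, and such paths for all pairs of them.

Denote the sum in the statement by $\mathcal E$. Let $w\sim u$ and $w'\sim v$. At each of $w$ and $w'$ choose an edge of
largest conductance. These conductances are at least $T_w/(2d)$ and $T_{w'}/(2d)$. At most $2d$ edges in $N(e)$ have
conductance below $\kappa_e$. Hence the two chosen edges either meet, or are joined by a path in $N(e)$ whose conductances are
all at least $\kappa_e$. It follows that
\[
|f_w-f_{w'}|\le C\sqrt{\mathcal E}\,\big(T_w^{-1/2}+T_{w'}^{-1/2}+\kappa_e^{-1/2}\big).
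\]
Average this over $w$ and $w'$ with the weights $c_{uw}/T_u$ and $c_{vw'}/T_v$. Since $c_{uw}\le T_u\wedge T_w$, and since
$4d-1\ge2d+1$ edges meet $\{u,w\}$,
\[
\frac{c_{uw}}{T_u\sqrt{T_w}}\le(T_u\vee T_w)^{-1/2}\le\kappa_e^{-1/2}.
\]
The same holds for $v$ and $w'$, and the lemma follows.
\end{proof}

Define $\delta_0>0$ by $1/(2d)-2\delta_0=1/(2d+1)$. We have
$1/\kappa_e\le\sum_I\prod_{e'\in I}c_{e'}^{-1/(2d+1)}$, where $I$ runs over the subsets of $N(e)$ of size $2d+1$.
If $s$ is supported on a bounded number of edges, then only a bounded number of terms in~\eqref{chess} are nonzero.
Therefore
\begin{equation}
\label{crude}
\E_\theta\big(c_e^2+|\eta_e|+1/\kappa_e\big)\le C\qquad\text{for periodic }\theta\text{ with }\|\theta-\theta^0\|_\infty\le\delta_0 .
\end{equation}
In particular, $|\gamma|\le C$.

\begin{lemma}
\label{le:gauss}
For every compact interval $I\subset(-1/(2d),\infty)$ there is $C_I$ such that, for all large $L$ and all $s$ with values in $I$,
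\[
\E_\Q\exp\Big(\sum_es_e(\eta_e-\gamma)\Big)\le\exp\Big(C_I\sum_es_e^2\Big).
\]
\end{lemma}

\begin{proof}
We first show that, for $\theta$ as in~\eqref{crude},
\begin{equation}
\label{var}
\Var_\theta\Big(\sum_es_e\eta_e\Big)\le Cn\|s\|_\infty^2 .
\end{equation}
Put $\tilde h_v=h_v-\eps_v\log T_v=-\eps_v\log\sum_{w\sim v}e^{-\eps_vh_w}$. Then
\[
\sum_es_e\eta_e=\Psi+\sum_v\Big(\sum_{e\ni v}s_e\Big)\log T_v,\qquad\text{where }\ \Psi=\sum_es_e\nabla_e\tilde h .
\]
Conditioning on one sublattice, as in~\cite{CD}, shows that the variables $T_v$ on the other sublattice are independent and
gamma distributed with shape parameters $\sum_{e\ni v}\theta_e\in[1/2,2]$. So the last sum has variance at most
$Cn\|s\|_\infty^2$.

The derivative of $\tilde h_v$ in the direction $f$ is $Kf(v)$. By Lemma~\ref{le:K} and the Cauchy--Schwarz inequality,
\[
(\partial_f\Psi)^2\le C\|s\|_\infty^2\Big(\sum_e\frac1{\kappa_e}\Big)\sum_ec_e(\nabla_ef)^2 .
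\]
The last sum is the Hessian, evaluated at $f$, of the potential $U=\sum_e(c_e-\theta_e\eta_e)$ of $\Q_\theta$. The
Brascamp--Lieb inequality~\cite{BL} states that
$\Var_\theta\Psi\le\E_\theta\sup_f(\partial_f\Psi)^2/\partial_f^2U$. Together with~\eqref{crude}, this proves~\eqref{var}.

Now let $s$ be periodic. The second derivative of $a\mapsto\zeta(\theta^0+as)$ is $n^{-1}$ times the variance
in~\eqref{var} with $\theta=\theta^0+as$. Hence, if $\|s\|_\infty\le\delta_0$,
\[
\zeta(\theta^0+s)-\zeta(\theta^0)\le\frac\gamma n\sum_es_e+C\|s\|_\infty^2 .
\]
Since $\zeta$ and $\gamma$ are bounded, this extends to all periodic $s$ with values in $I$, with $C$ depending on $I$.
For general $s$, insert this bound for each $s^q$ in~\eqref{chess}, and note that
$\sum_qn^{-1}\sum_es^q_e=\sum_es_e$ and $\sum_q\|s^q\|_\infty^2\le2^{d-1}\sum_es_e^2$.
\end{proof}

To apply the lemma to heights, let $\sum_va_v=0$, and let $s$ be the electrical current on $V$ with unit conductances and sources $a$.
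Then
\begin{equation}
\label{current}
\sum_va_vh_v=\sum_es_e\eta_e,\qquad\sum_es_e=\sum_{v\text{ even}}a_v,\qquad
\sum_es_e^2=\frac1n\sum_{k\ne0}\frac{|\hat a(k)|^2}{\omega(k)}.
\end{equation}
Here $\hat a(k)=\sum_va_ve^{ik\cdot v}$, $\omega(k)=2\sum_i(1-\cos k_i)$, and $k$ runs over the points of
$(2\pi/L)\Z^d$ in $(-\pi,\pi]^d$. The second identity is the first one with $h$ the indicator of the even sublattice.

We shall also use the probability kernel
\[
g^R_v=\prod_{i=1}^d\frac{(R-|v_i|)^+}{R^2},\qquad R\ge4\text{ even}.
\]
It satisfies $g^R\le R^{-d}$, $|\nabla_eg^R|\le R^{-d-1}$ and
$\hat g^R(k)=\prod_i\big(\frac{\sin(Rk_i/2)}{R\sin(k_i/2)}\big)^2$. In particular, $\sum_v\eps_vg^R_v=0$.

\section{The proof of Theorem~\ref{the:1}}
\label{proof1}

In this section $d\ge3$. For a finitely supported probability measure $g$ on $\Z^d$, the energy in~\eqref{current} of the
current with sources $g-1/n$ converges, as $L\to\infty$, to
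\[
\mathcal G(g)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\frac{|\hat g(k)|^2}{\omega(k)}\,dk .
\]
Since $1/\omega$ is integrable, $\mathcal G(g)\to0$ whenever $\hat g\to0$ almost everywhere.

\begin{lemma}
\label{le:mom}
For $0<p<2d-1$ the expectations $\E_{\mu^L}(x_0^p+|h_0|)$ are bounded, as $L\to\infty$.
\end{lemma}

\begin{proof}
For unit lattice vectors $a$ and $a'\ne-a$ consider the path
\[
0,\ a,\ a+a',\ 2a+a',\ 3a+a',\ \ldots
\]
There are $M=2d(2d-1)$ such paths, and apart from their first edges they are edge-disjoint.
Choose one of them uniformly, stop it after a number of steps uniform on $\{2,\ldots,R\}$, and let $g$ be the law of the endpoint.
Summing the increments of $h$ along the path and averaging gives $h_0-\sum_vg_vh_v=\sum_e\sigma_e\eta_e$, where
$\sigma_e=1/(2d)$ for $e\ni0$ and $|\sigma_e|\le1/M$ for all other edges. With $s$ the current with sources $g-1/n$, we have
\[
h^\circ_0=\sum_e(\sigma_e+s_e)\eta_e .
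\]
As $R\to\infty$, $\hat g(k)\to0$ if no $k_i$ vanishes. Since $p/M<1/(2d)$, we can fix $R$ so that
$p\,(1/M+\sqrt{2\mathcal G(g)})<1/(2d)$. For large $L$ we have $\sum_es_e^2\le2\mathcal G(g)$, so Lemma~\ref{le:gauss} applies to
$p(\sigma+s)$. As $\sum_e(\sigma_e+s_e)=1/2$, it bounds $\E_\Q e^{ph_0^\circ}$ uniformly in $L$.
It also applies with a small negative $p$. Finally, $\E_{\mu^L}e^{p|\bar h|}\to1$.
\end{proof}

Let $\mu$ be the limit of $\mu^L$ along a subsequence, to which $L$ is restricted in the rest of this section.
It is a translation invariant law on $(0,\infty)^{\Z^d}$ with finite moments of all orders $0<p<2d-1$, and so it is admissible.
By Fatou's lemma, the bound~\eqref{crude} holds under $\mu$.
Expanding Lemma~\ref{le:gauss} to second order and using~\eqref{current}, we also get
\begin{equation}
\label{avg}
\E_\mu\Big(\sum_vg^R_vh_v\Big)^2\le C\,\mathcal G(g^R)\to0,\quad\text{as }R\to\infty .
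\end{equation}

\begin{lemma}
\label{le:gibbs}
Under $\mu_\lambda$, the conditional density of $(x_v,\,v\in\Lambda)$ given the other components is proportional to
$\exp(-\sum_{e\cap\Lambda\ne\emptyset}c_e)$, for every finite $\Lambda$. The law $\mu_\lambda$ is stationary, and
$\E_\mu x_0^{2d-1}=\infty$.
\end{lemma}

\begin{proof}
Adding to $h$ a function $\varphi$ supported in $\Lambda$ changes $\sqrt n|\bar h|$ by at most
$n^{-1/2}\sum_v|\varphi_v|$. Let $W_\Lambda$ be the sum of the terms on the right of~\eqref{W} with $e\cap\Lambda\neq\emptyset$.
Letting $L\to\infty$, we find that
\[
\E_\mu f(h+\varphi)=\E_\mu f(h)\,e^{W_\Lambda(h)-W_\Lambda(h-\varphi)}
\]
for every continuous compactly supported function $f$ of the heights in a sufficiently large box.
Thus $e^{W_\Lambda}\mu$ is invariant under shifts of the heights in $\Lambda$. This is the first claim for $\lambda=1$.
The map defining $\mu_\lambda$ is linear and preserves every $c_e$, so the claim holds for all $\lambda$.

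The conditional law just found is invariant for the reflected diffusion in $\Lambda$ with the other components frozen.
So $\mu_\lambda$ is stationary for $X^\Lambda$, and hence for $X$.
Finally, condition on all components except those at $0$ and its neighbours, and integrate out the neighbours. The density
of $x_0$ is then proportional to $\prod_{v\sim0}(x_0+a_v)^{-1}$ with some $a_v>0$. Its moment of order $2d-1$ is infinite.
\end{proof}

\begin{lemma}
\label{le:ui}
The variables $Y_v(t)$, $v\in\Z^d$, $t\ge0$, are uniformly integrable.
\end{lemma}

\begin{proof}
Let $x^*$ have law $\mu$ and be independent of $(X(0),B)$. Let $X'$ be the stationary solution with
$X'_v(0)=a^{\eps_v}x^*_v$ and the same Brownian motions. The two claims of Lemma~\ref{le:contr} imply that
$\E(Y_0-Y'_0)^++\E(Y'_\be-Y_\be)^+$ is nonincreasing. Hence, for all $t$ and $A$,
\[
\E(Y_0(t)-A)^+\le\E\big(Y_0(0)-(ax_0^*)^2\big)^++a^{-2}\chi+\E\big((ax_0^*)^2-A\big)^+ .
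\]
Let $A\to\infty$ and then $a\to\infty$. Odd vertices are treated in the same way, with $a\to0$.
\end{proof}

Define
\[
b(t)=\min\E\sum_{e\ni0}\big(\sqrt{c_e}-\sqrt{c_e^*}\big)^2,
\]
where the minimum is over homogeneous couplings $(x,x^*)$ of $\nu_t$ and $\mu$. By tightness, the minimum is attained and
$b$ is lower semicontinuous.

\begin{lemma}
\label{le:b}
We have $\int_0^\infty b(t)\,dt<\infty$.
\end{lemma}

\begin{proof}
Take $\rho=\mu^L$ in~\eqref{evi} and divide by $n$. By~\eqref{Flower} and Lemmas~\ref{le:apriori} and~\ref{le:mom},
\[
\limsup_{L\to\infty}\int_0^t\frac1n\,\mathcal B(\nu^L_s,\mu^L)\,ds\le C,
\]
with $C$ independent of $t$. An optimal coupling on the torus can be averaged over even translations without changing its cost.
Limit points of the averaged couplings are homogeneous couplings of $\nu_s$ and $\mu$. Therefore
$b(s)\le\liminf_L(2/n)\mathcal B(\nu^L_s,\mu^L)$, and Fatou's lemma completes the proof.
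\end{proof}

\begin{lemma}
\label{le:erg}
The law $\mu$ is ergodic.
\end{lemma}

\begin{proof}
Start the process from $X(0)=0$. Then $\nu_t$ is ergodic, being a factor of an i.i.d.\ field.
Let $f$ be a bounded Lipschitz function of finitely many variables $\sqrt{c_e}$, and let $A_Rf$ be the average of its even
translates with the weights $2g^R_v$. Under the optimal coupling at time $t$, the mean ergodic theorem for $\nu_t$ gives
\[
\limsup_{R\to\infty}\E|A_Rf(x^*)-\E f(x^*)|\le2\,\E|f(x)-f(x^*)|\le C_f\sqrt{b(t)} .
\]
By Lemma~\ref{le:b}, $\inf_tb(t)=0$. So the field $(c_e)$ is ergodic under $\mu$.
By~\eqref{avg}, $h_u$ is the limit in probability of $\sum_vg^R_v(h_u-h_{u+v})$. Hence $x$ is a factor of $(c_e)$.
\end{proof}

It remains to prove parts 2) and 3). Let $\nu_0$ be admissible and ergodic, and define $\lambda$ by~\eqref{select}.
By Lemma~\ref{le:b}, there are times $t_j\to\infty$ with $t_jb(t_j)\to0$. Choose even integers $R_j$ such that
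\begin{equation}
\label{scales}
R_j^2/t_j\to\infty\quad\text{and}\quad R_j^2\,b(t_j)\to0 .
\end{equation}
The first condition will imply that averages on the scale $R_j$ have not moved by time $t_j$. The second will imply
that the system is then in a single phase on that scale.

Let $g=g^R$ and $S_R(t)=\sum_vg_v\eps_vY_v(t)$. By~\eqref{Y}, the drift of $S_R$ is $-2\partial_gW$, where
\[
\partial_gW=\sum_vg_v\eps_v(T_v-1)=\sum_e\Big(c_e-\frac1{2d}\Big)\nabla_eg .
\]
By Lemma~\ref{le:ui}, the martingale part has variance at most $CtR^{-d}$. Lemma~\ref{le:gibbs} and integration by parts give
\[
\E_\mu(\partial_gW)^2=\E_\mu\partial_g^2W=\sum_e(\nabla_eg)^2\,\E_\mu c_e\le CR^{-d-2}.
\]
Under the optimal coupling at time $s$ we have $\E|c_e-c^*_e|\le b(s)+C\sqrt{b(s)}$. Also
$\sum_e|\nabla_eg|\le C/R$. Using Lemma~\ref{le:b} and the Cauchy--Schwarz inequality, we obtain
\[
\E|S_R(t)-S_R(0)|\le C\Big(\sqrt t\,R^{-d/2}+tR^{-1-d/2}+\frac{1+\sqrt t}R\Big).
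\]
By~\eqref{scales} and the mean ergodic theorem for $\nu_0$,
\begin{equation}
\label{S1}
S_{R_j}(t_j)\to\frac\chi2(\lambda^2-\lambda^{-2})\quad\text{in probability}.
\end{equation}

Now let $(x,x^*)$, with $x=X(t_j)$, be the optimal coupling at time $t_j$. Put $w=h-h^*$ and $f=\tanh w$. Then
\[
c^*_e(\nabla_ef)^2\le Cc^*_e\big(e^{\nabla_ew/2}-1\big)^2=C\big(\sqrt{c_e}-\sqrt{c^*_e}\big)^2 .
\]
Apply Lemma~\ref{le:K} with the conductances $c^*$. Since $\E_\mu(1/\kappa_e)<\infty$, we get
$\E|Kf(u)-Kf(v)|\le C\sqrt{b(t_j)}$ for all neighbours $u$ and $v$. Moreover, for every $\delta>0$,
\[
\E|Kf(v)-f_v|\le\sum_{e\ni v}\E|\nabla_ef|\le2\sum_{e\ni v}\mu(c_e<\delta)+C\sqrt{b(t_j)/\delta},
\]
so the left-hand side tends to $0$ uniformly in $v$. Summing the increments of $Kf$ along a path and using~\eqref{scales}, we get
\[
\max_{|v|_\infty\le R_j}\E|f_v-f_0|\to0 .
\]

By Lemma~\ref{le:ui}, both $x_0$ and $x_\be$ are bounded in probability. By Lemma~\ref{le:edges}, so is $|\log(x_0x_\be)|$.
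Hence the laws of $w_0$ are tight. It follows that $w_v-w_0\to0$ in probability, uniformly in $|v|_\infty\le R_j$.
Since $x_v=e^{\eps_vw_v}x^*_v$, uniform integrability gives, for every $A$,
\begin{equation}
\label{S2}
\max_{|v|_\infty\le R_j}\E\,\big|x_v^2-e^{2\eps_vw_0}(x^*_v)^2\big|\,\mathbf 1_{\{|w_0|\le A\}}\to0 .
\end{equation}
By Lemma~\ref{le:erg}, the sum of $g^{R_j}_v(x^*_v)^2$ over either sublattice tends to $\chi/2$ in probability. Therefore
\[
S_{R_j}(t_j)-\frac\chi2\big(e^{2w_0}-e^{-2w_0}\big)\to0\quad\text{in probability}.
\]
Comparison with~\eqref{S1} shows that $w_0\to\log\lambda$ in probability. Then~\eqref{S2} and uniform integrability give
$D(\nu_{t_j},\mu_\lambda)\to0$. The function $t\mapsto D(\nu_t,\mu_\lambda)$ is nonincreasing by Lemmas~\ref{le:contr}
and~\ref{le:gibbs}. This proves part 2).

Almost every ergodic component of an admissible law is admissible. By part 2), the process started from any admissible law
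therefore converges in distribution to a mixture of the laws $\mu_\lambda$. A stationary law equals its own limit, which proves part 3). \qed

\section{The proof of Theorem~\ref{the:2}}
\label{proof2}

Part 1) is contained in Lemma~\ref{le:edges}. Translates of admissible laws are admissible, so in parts 2) and 3) we may take $v=0$.
These parts imply that $|h_0(t)|\to\infty$ in probability. This excludes an admissible stationary law, since $h_0(1)$ is finite
by Lemma~\ref{le:apriori}.

\subsection{Dimension two}

\begin{lemma}
\label{le:F2}
Let $d=2$. There is $a>0$ such that $\limsup_{L\to\infty}F(\nu^L_t)\le Ct^{-a}$ for $t\ge1$.
\end{lemma}

\begin{proof}
We construct a test law by removing the long waves from $\Q$. Let $h^\circ$ have law $\Q$, and let $\xi$ be independent
and uniform on $[0,1]$. The law of $h=h^\circ+\xi$ has $F=0$. With $g=g^R$ and $L$ large, put
\[
h'=h^\circ-g*h^\circ+\xi .
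\]
The formula for $\hat g$ shows that $1-\hat g(k)$ lies between two positive multiples of $1\wedge R^2|k|^2$. Hence
$-\log(1-\hat g(k))\le C\hat g(k)+C\log^+(1/(R|k|))$. Since $n^{-1}\sum_k\hat g(k)=g_0=R^{-2}$,
\[
\Ent(h)-\Ent(h')=-\sum_{k\ne0}\log(1-\hat g(k))\le CnR^{-2}.
\]
As $\sum_v\eps_vg_v=0$, the linear part $\sum_v\eps_vh_v$ of $W$ is the same for $h$ and $h'$.
Further, $c'_e=c_e\exp(-\delta_e)$, where $\delta_e=\sum_vg_v\eps_v\eta_{e+v}$ has mean zero.
Lemma~\ref{le:gauss} and Jensen's inequality give
\[
\E\big(\exp(-\delta_e)-1\big)^2\le\E\exp(-2\delta_e)-1\le CR^{-2}.
\]
By~\eqref{crude}, $\E|c'_e-c_e|\le C/R$. So the law of $h'$ has $F\le C/R$.

The current with unit source at $v$ and sinks $g_{\cdot-v}$ is at most $1$ in absolute value on every edge. By~\eqref{current},
its energy is at most $C\log R$. Thus Lemma~\ref{le:gauss} gives $\E e^{|h'_v|/8}\le R^{C_0}$ for some constant $C_0$.
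Let $A=R^{8(C_0+1)}$, and let $\rho$ be the law of
\[
x''_v=\frac{x'_v}{1+x'_v/A}\le A,\qquad v\in V .
\]
In the original coordinates $H=\E\sum_ec_e-\Ent(x)$. The map $x'\mapsto x''$ decreases every $c_e$, and it decreases $\Ent(x)$ by
\[
2\sum_v\E\log(1+x'_v/A)\le16\sum_v\E(x'_v/A)^{1/8}\le16n/R .
\]
Therefore $\rho$ is a test law with $F(\rho)\le C/R$ and $\E_\rho(1+x_v^2+|h_v|)\le CA^2$. By~\eqref{evi2},
$F(\nu^L_t)\le C/R+CA^2/t$. Take $R$ of order $t^a$ with $a=1/(16C_0+17)$.
\end{proof}

We now use an entropic version of the Mermin--Wagner argument, with shifts in both directions as in~\cite{Pf}.
Let $t\geq 2$ and $r=\lceil t^{a/4}\rceil$. We may assume that $1\le A\le\log r$, since for larger $A$ the claimed bound is trivial.
Put
\[
\varphi_v=\Big(1-\frac{\log(1+|v|_\infty)}{\log(1+r)}\Big)^+ .
\]
Then $\varphi_0=1$, $|\nabla_e\varphi|\le1/\log r$ and $\sum_e(\nabla_e\varphi)^2\le C/\log r$.
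Choose $N=\lfloor L/(2r)\rfloor^2$ even vertices $v_1,\ldots,v_N$ of $V$ at mutual $|\cdot|_\infty$-distance at least $2r$.
Let $h$ have law $\nu^L_t$. Let $\xi_1,\ldots,\xi_N$ be uniform on $\{-A,A\}$, independent of each other and of $h$, and put
\[
h'=h+\sum_j\xi_j\,\varphi_{\cdot-v_j}.
\]
No edge meets the supports of two of these translates. Averaging over the signs and using Lemma~\ref{le:edges}, we get
\[
\E W(h')-\E W(h)=N\sum_e\big(\cosh(A\nabla_e\varphi)-1\big)\E c_e\le CNA^2/\log r .
\]
Write $\mathcal I$ for mutual information. Since the $\xi_j$ are independent, homogeneity gives
\[
\Ent(h')-\Ent(h)=\mathcal I(\xi;h')\ge\sum_j\mathcal I(\xi_j;h'_{v_j})=N\,\mathcal I(\xi_1;h_0+\xi_1).
\]
By~\eqref{Flower} and Lemma~\ref{le:apriori}, the law of $h'$ has $F\ge-o(1)$, as $L\to\infty$. Together with
Lemma~\ref{le:F2}, these bounds yield
\[
\limsup_{L\to\infty}\mathcal I(\xi_1;h_0+\xi_1)\le\frac{CA^2}{\log r}+Cr^2t^{-a}\le\frac{CA^2}{\log t}.
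\]
By Pinsker's inequality, this mutual information is at least half the square of the total variation distance between the laws
of $h_0+A$ and $h_0-A$. That distance is at least
\[
\P(h_0+A>0)-\P(h_0-A>0)\ge\P(|h_0|<A).
\]
Letting $L\to\infty$ proves part 2).

\subsection{Dimension one}

Let $N=L/2$. Under $m$, given the even components, the odd components are independent and exponential with rates
$x_{v-1}+x_{v+1}$. Integrating them out leaves the measure
\[
m'=\pi^N\prod_{j=1}^Np(h_{2j}-h_{2j-2})\,dh_{2j},\qquad p(y)=\frac1{2\pi\cosh(y/2)}.
\]
Here $p$ is a probability density with Fourier transform $\hat p(k)=1/\cosh(\pi k)$.
We shall bound $H(\nu^L_t)$ from above by the cost of confining a random walk with step density $p$ to an interval, and from below
by a functional of the law of $h_0$. Put
\[
a=\tfrac12\log t,\qquad A=a-\tfrac32\log\log t .
\]

Convolution with $p$, restricted to $L^2[-A,A]$, is a positive semidefinite operator. Let $\lambda_A$ be its largest eigenvalue.
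The trial function $\cos(\pi y/(2A))$ and the inequality $1-\hat p(k)\le\pi^2k^2/2$ give $\lambda_A\ge1-\pi^4/(8A^2)$.
Let $\rho$ be the normalised restriction of $m$ to the set where $|h_v|\le A$ for all even $v$.
The mass of this set is $\pi^N$ times the trace of the $N$-th power of the operator, so
$H(\rho)\le-N\log(\pi\lambda_A)$. Also $\E_\rho(1+x_v^2+|h_v|)\le Ce^{2A}$ for all $v$. By~\eqref{evi2},
\begin{equation}
\label{up1}
\frac{H(\nu^L_t)}N+\log\pi\le-\log\lambda_A+\frac C{\log^3t}\le\frac{\pi^4+o(1)}{8a^2},
\end{equation}
as $t\to\infty$, uniformly in $L$.

The lower bound is of Donsker--Varadhan type~\cite{DV}. Under $\nu^L_t$, let $u^2$ be the density of $h_0$, with $u\ge0$, and let
$f$ be the density of $(h_0,h_2)$. The entropies below are finite, because $H(\nu^L_t)$ and $\E|h_v|$ are finite.
Since $h_0$ and $h_2$ have the same law, Jensen's inequality gives
\begin{align*}
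I&:=\Ent(h_0)-\Ent(h_0,h_2)-\E\log p(h_2-h_0)\\
&\phantom{:}=\E\log\frac{f(h_0,h_2)}{u(h_0)\,p(h_2-h_0)\,u(h_2)}\ge-\log(u,p*u)\ge1-(u,p*u),
\end{align*}
where $(\cdot,\cdot)$ is the scalar product in $L^2(\R)$.
The free energy $H(\nu^L_t)$ is at least the relative entropy of the even components with respect to $m'$. By the chain rule,
the joint entropy of the even heights is at most $\Ent(h_0)+(N-1)(\Ent(h_0,h_2)-\Ent(h_0))$. As $p\le1$, we obtain
\begin{equation}
\label{low1}
H(\nu^L_t)+N\log\pi\ge(N-1)I-\Ent(h_0).
\end{equation}
Here $\Ent(h_0)\le\log2+\E|h_0|$, which is bounded in $L$ for fixed $t$.

Choose $L=L(t)\ge t$ so large that the Prokhorov distance between the laws of $h_0/a$ under $\nu^L_t$ and under $\nu_t$ is at most
$1/t$. Put $U_t(y)=\sqrt a\,u(ay)$, so that $U_t^2$ is the density of $h_0/a$ under $\nu^L_t$.
By~\eqref{up1}, \eqref{low1}, Lemma~\ref{le:apriori} and Plancherel's identity,
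\begin{equation}
\label{fourier}
\limsup_{t\to\infty}\frac1{2\pi}\int a^2\Big(1-\frac1{\cosh(\pi k/a)}\Big)|\hat U_t(k)|^2\,dk\le\frac{\pi^4}8 .
\end{equation}
The two bounds in Lemma~\ref{le:apriori} give, for every $\delta>0$,
\begin{equation}
\label{support}
\int_{|y|>1+\delta}U_t(y)^2\,dy\le Ct^{-\delta/2}.
\end{equation}
The weight in~\eqref{fourier} is at least $c\,(k^2\wedge a^2)$. Thus both $U_t^2$ and $|\hat U_t|^2$ are tight, as $t\to\infty$.
By the Kolmogorov--Riesz criterion, every sequence of times tending to infinity has a subsequence along which $U_t$
converges in $L^2(\R)$.

Let $U$ be such a limit. It is nonnegative, has norm $1$, and vanishes outside $[-1,1]$ by~\eqref{support}.
The weight in~\eqref{fourier} tends to $\pi^2k^2/2$ locally uniformly. Hence $U$ belongs to the Sobolev space $H^1(\R)$, and
\[
\int U'(y)^2\,dy\le\pi^2/4 .
\]
Since $\pi^2/4$ is the lowest Dirichlet eigenvalue of $[-1,1]$, this forces $U(y)=\cos(\pi y/2)$ on $[-1,1]$.
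Therefore $2\log X_0(t)/\log t$ has the limit density $\cos^2(\pi y/2)$, which is part 3). \qed

\section{Open problem}
\label{problem}

For $d=2$ we have not found the exact rate of segregation. Theorem~\ref{the:2} and Lemma~\ref{le:apriori} place
$|\log X_0(t)|$ between the orders $\sqrt{\log t}$ and $\log t$.
Inequality~\eqref{evi2} suggests that the heights at time $t$ resemble an interface confined between walls at
$\pm\frac12\log t$. Such an interface should behave like a planar Gaussian free field up to a distance which is a power of $t$.
This heuristic indicates that the lower bound is the true order.

\begin{conjecture}
Let $d=2$. There is $\sigma>0$ such that, for every admissible initial law, $\log X_0(t)/\sqrt{\log t}$ converges in distribution
to the centred normal law with variance $\sigma^2$.
\end{conjecture}

\end{document}
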